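# The Exact Trade-Off between Relaxation and Decreasing Resolvent Parameters in a Viscosity Parallel Method for Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liou, and Yao proved strong convergence of a viscosity parallel method for a generalized equilibrium problem and finitely many $\varepsilon$-strict pseudocontractions having a common solution. The method has two relaxation parameters $\beta,\gamma$ and resolvent parameters $r_n$. We ask how the admissible constants $\beta,\gamma$ depend on the speed at which $r_n$ may decrease. Suppose that the equilibrium problem is a convex minimization problem, that $r_{n+1}\ge qr_n$, that the $r_n$ and the weights stay away from zero, and that the viscosity coefficients satisfy the usual conditions. We find an explicit function $\Theta$ such that the method converges strongly if $(1-\gamma)/(1-\varepsilon)<\Theta(\beta,q)$. If the reverse strict inequality holds, it can fail in an infinite-dimensional Hilbert space, even with one mapping. The bound increases from $1+\beta$ at $q=0$, which is the bound for general equilibrium problems, to $1/(1-\beta)$ at $q=\beta$. For $1/3<q<1$ it is not monotone in $\beta$, so additional averaging can destroy convergence.

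## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite at some point of $C$. For a bifunction $F:C\times C\to\mathbb R$, the generalized equilibrium problem of Flores-Bazán [1] asks for $x\in C$ with

$$F(x,y)+\varphi(y)\ge\varphi(x),\qquad\forall y\in C.\tag{1.1}$$

We write $\mathrm{GEP}(F,\varphi)$ for its solution set. If $F(x,y)=g(y)-g(x)$ with $g:C\to\mathbb R$ convex and lower semicontinuous, then (1.1) asks for a minimizer of

$$\Phi=g+\varphi\ \text{ on }C,\qquad\Phi=+\infty\ \text{ outside }C.\tag{1.2}$$

We call this the *minimization case*.

For $0\le\varepsilon<1$, a mapping $T:C\to C$ is an $\varepsilon$-strict pseudocontraction if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\varepsilon\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.\tag{1.3}$$

Takahashi and Takahashi [2] applied Moudafi's viscosity method [3] to equilibrium problems. Acedo and Xu [4] studied parallel iterations of strict pseudocontractions. Peng, Liou, and Yao [5] joined the two methods. Given $\varepsilon$-strict pseudocontractions $T_1,\dots,T_N$, a contraction $f:C\to C$, and $x_1\in C$, their scheme determines $u_n,y_n,x_{n+1}\in C$ by

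$$\begin{gathered}F(u_n,y)+\varphi(y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge\varphi(u_n),\qquad\forall y\in C,\\ y_n=\gamma_nu_n+(1-\gamma_n)\sum_{j=1}^N\zeta_j^{(n)}T_ju_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)y_n.\end{gathered}\tag{1.4}$$

They proved strong convergence to a point of $\Omega=\bigcap_j\mathrm{Fix}(T_j)\cap\mathrm{GEP}(F,\varphi)$. Their hypotheses include $r_{n+1}-r_n\to0$ and $\limsup\theta_n<1$, where

$$\theta_n=\frac{1-\gamma_n}{1-\varepsilon}.$$

Each of these two hypotheses can be weakened by known methods. The technique of Maingé [6], developed by Aoyama and Kimura [7] and by Saejung and Yotkaew [8], makes conditions such as $r_{n+1}-r_n\to0$ unnecessary for averaged iterations. Giselsson and Moursi [9] and Bartz, Dao, and Phan [10] proved composition rules for conically averaged mappings. For constant parameters, these rules show that the step in (1.4) without its viscosity term is averaged whenever $\theta<1+\beta$. This is the extended step size range of forward-backward splitting, and to our knowledge it is the largest range available for (1.4). For Douglas–Rachford splitting, Nilsson, Åkerman, and Giselsson [11] found that subdifferentials admit more parameter choices than general monotone operators do. Santamaria [12] considered variable relaxation for that method.

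These results leave the impression that the variation of $r_n$ plays no role. We ask whether this is so: *how large may $\theta_n$ be if $r_n$ is allowed to fall by a given factor $q$ at each step?* For $0\le\beta<1$ and $0\le q\le1$, define

$$\Theta(\beta,q)=\begin{cases}\dfrac{(1-q)(1+\beta-3q+\beta q)}{(1-2q+\beta q)^2},&q<\beta,\\[3mm]\dfrac1{1-\beta},&q\ge\beta.\end{cases}\tag{1.5}$$

We prove that, in the minimization case and for constant $\beta$, the answer is $\Theta(\beta,q)$. Under the standing assumptions of Section 3, the scheme converges strongly below this value (Theorem 3.2). Above it, the scheme can fail in an infinite-dimensional space with $N=1$ and $\gamma_n$ constant (Theorem 4.1). For general equilibrium problems the answer is $\Theta(\beta,0)=1+\beta$, even with constant $r_n$ (Theorem 4.2). Thus minimization problems admit a larger range, and this advantage disappears when $r_n$ may drop arbitrarily fast. We do not treat the case of equality.

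The convergence proof tests the subgradient from one step against the next iterate. This device is a discrete form of the multipliers of Zames and Falb [13]; see also Lessard, Recht, and Packard [14]. Freedman and Zames [15] gave sufficient stability conditions for feedback systems in terms of the logarithmic variation of a gain. The counterexample prescribes an orbit and then extends a mapping from it, as in Genel and Lindenstrauss [16]; see Bauschke and Tung [17] for recent examples of iterates that converge only weakly. Our contribution is the function (1.5) and the matching of the two bounds.

## 2. Preliminaries

Outside the minimization case we keep the assumptions of [5]. Namely, $F$ satisfies

- (A1) $F(x,x)=0$ on $C$;
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) every $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) every $F(x,\cdot)$ is convex;
- (A5) every $F(x,\cdot)$ is lower semicontinuous;

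and one of the following holds:

- (B1) for all $x\in H$ and $r>0$ there are a bounded set $D_x\subseteq C$ and $y_x\in C\cap\operatorname{dom}\varphi$ such that $F(z,y_x)+\varphi(y_x)+\frac1r\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C\setminus D_x$;
- (B2) $C$ is bounded.

**Lemma 2.1** (see [5, Lemma 2.2]). *For $r>0$ and $x\in H$, exactly one point $u=S_rx\in C$ satisfies*

$$F(u,y)+\varphi(y)+\frac1r\langle y-u,u-x\rangle\ge\varphi(u),\qquad\forall y\in C.$$

*The mapping $S_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{GEP}(F,\varphi)$.*

In the minimization case $S_r$ is the proximity mapping of $r\Phi$. The lemma is then classical and needs neither (B1) nor (B2). Moreover, $u=S_rx$ is characterized by

$$\langle x-u,y-u\rangle\le r\bigl(\Phi(y)-\Phi(u)\bigr),\qquad\forall y\in H.\tag{2.1}$$

Expanding the squares shows that (1.3) is equivalent to

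$$2\langle(I-T)x-(I-T)y,x-y\rangle\ge(1-\varepsilon)\|(I-T)x-(I-T)y\|^2.\tag{2.2}$$

It is also equivalent to the nonexpansiveness of $U=I-(1-\varepsilon)(I-T)$. In particular, $T$ is Lipschitz and $\mathrm{Fix}(T)$ is closed and convex.

**Lemma 2.2.** *Suppose that $u_n\in C$ and $u_n\rightharpoonup u$.*

(i) *If $T$ satisfies (1.3) and $u_n-Tu_n\to0$, then $u\in\mathrm{Fix}(T)$.*

(ii) *If $u_n=S_{r_n}x_n$ and $(x_n-u_n)/r_n\to0$, then $u\in\mathrm{GEP}(F,\varphi)$.*

*Proof.* For (i), put $x=u_n$ and $y=u$ in (2.2) and pass to the limit. For (ii), the definition gives $u_n=S_1(u_n+(x_n-u_n)/r_n)$. Hence $u_n-S_1u_n\to0$, and (i) applies to $S_1$. □

**Lemma 2.3** (see [8, Lemma 2.6]). *Let $V_n\ge0$, $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$, and $V_{n+1}\le(1-\sigma_n)V_n+\sigma_nt_n$. Suppose that $\limsup_it_{n_i}\le0$ for every subsequence with $\liminf_i(V_{n_i+1}-V_{n_i})\ge0$. Then $V_n\to0$.*

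**Lemma 2.4** (Kirszbraun–Valentine theorem [18]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to all of $H$.*

**Lemma 2.5.** *Let $0\le q\le\beta<1$, and put*

$$K=\frac q{1-q},\qquad\kappa=\frac\beta{1-\beta}-K,\qquad\mu=(1-\beta)K.$$

*Then*

$$(1-\beta)\Theta(\beta,q)=1-\Bigl(\frac{\beta-\mu}{1-\mu}\Bigr)^2=\frac{1+2\kappa}{(1+\kappa)^2}.\tag{2.3}$$

*In particular, $\Theta(\beta,\cdot)$ is continuous on $[0,1]$ and strictly increasing on $[0,\beta]$.*

*Proof.* Both $(\beta-\mu)/(1-\mu)$ and $\kappa/(1+\kappa)$ equal $\rho=(\beta-q)/(1-2q+\beta q)$. Multiplying $1-\rho$ by $1+\rho$ gives (2.3). The last assertion holds because $\kappa$ decreases to $0$ as $q$ increases to $\beta$. □

## 3. Strong Convergence Theorems

In this section the data are as in Section 2, and $\Omega\ne\emptyset$. The mapping $f$ has Lipschitz constant $a\in(0,1)$, and $w$ is the unique fixed point of the contraction $P_\Omega f$. Thus

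$$\langle f(w)-w,p-w\rangle\le0,\qquad\forall p\in\Omega.\tag{3.1}$$

The parameters satisfy $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n\le1$, $r_n>0$, and $\sum_j\zeta_j^{(n)}=1$. We also assume:

- (D1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (D2) $\limsup\beta_n<1$ and $\limsup\gamma_n<1$;
- (D3) $\liminf r_n>0$ and $\inf_{n,j}\zeta_j^{(n)}>0$.

**Theorem 3.1.** *Assume (D1)–(D3). Let $\mu\in[0,1)$ satisfy*

$$\limsup_{n\to\infty}\Bigl[(1-\beta_n)\theta_n+\Bigl(\frac{\beta_n-\mu}{1-\mu}\Bigr)^2\Bigr]<1.\tag{3.2}$$

*If $\mu>0$, assume in addition that we are in the minimization case and that*

$$\liminf_{n\to\infty}\,(1-\beta_n+\mu)\frac{r_n}{r_{n-1}}>\mu.\tag{3.3}$$

*Then the sequences $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ of (1.4) converge strongly to $w$.*

*Proof.* Put

$$b_n=\frac{\beta_n}{1-\alpha_n},\qquad\lambda_n=1-b_n,\qquad\tau_n=\lambda_n\theta_n,\qquad\rho_n=\frac{b_n-\mu}{1-\mu}.$$

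Since $\alpha_n\to0$, conditions (3.2) and (3.3) give $\delta\in(0,1)$ such that, for all large $n$,

$$\tau_n+\rho_n^2\le1-\delta,\qquad(\lambda_n+\mu)r_n\ge\mu r_{n-1}.\tag{3.4}$$

We consider only such $n$. Define

$$d_n=x_n-u_n,\qquad c_n=\lambda_n(1-\gamma_n)\sum_j\zeta_j^{(n)}(u_n-T_ju_n),\qquad\bar x_n=u_n+b_nd_n-c_n.$$

Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bar x_n$. Let

$$Q_n=\lambda_n(1-\gamma_n)(1-\varepsilon)\sum_j\zeta_j^{(n)}\|u_n-T_ju_n\|^2.$$

By (2.2) and the convexity of $\|\cdot\|^2$,

$$2\langle c_n,u_n-w\rangle\ge Q_n,\qquad\|c_n\|^2\le\tau_nQ_n.\tag{3.5}$$

If $\mu>0$, put

$$\Delta_n=\Phi(u_n)-\Phi(w),\qquad E_n=\langle d_n,u_n-w\rangle-r_n\Delta_n.$$

Both are nonnegative, the second by (2.1). If $\mu=0$, put $E_n=0$. With $m_n=(1-\alpha_{n-1})d_{n-1}$, define

$$\begin{aligned}V_n&=(1-\mu)\|x_n-w\|^2+\mu\|x_n-m_n-w\|^2+2\mu(1-\alpha_{n-1})E_{n-1},\\ \bar V_n&=(1-\mu)\|\bar x_n-w\|^2+\mu\|\bar x_n-d_n-w\|^2+2\mu E_n.\end{aligned}$$

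We first compare $\bar V_n$ with $V_n$. Expanding every square about $u_n-w$ gives

$$\begin{aligned}V_n-\bar V_n={}&2G_n+2\langle c_n,u_n-w\rangle+(1-\mu)^2\|d_n\|^2\\&-\|(b_n-\mu)d_n-c_n\|^2+\mu\|d_n-m_n\|^2,\end{aligned}\tag{3.6}$$

where

$$G_n=(\lambda_n+\mu)\langle d_n,u_n-w\rangle-\mu\langle m_n,u_n-w\rangle+\mu(1-\alpha_{n-1})E_{n-1}-\mu E_n.$$

We claim that $G_n\ge0$. For $\mu=0$ this follows from the firm nonexpansiveness of $S_{r_n}$. For $\mu>0$, inequality (2.1) at step $n-1$, with $y=u_n$, yields

$$\langle d_{n-1},u_n-w\rangle\le r_{n-1}(\Delta_n-\Delta_{n-1})+\langle d_{n-1},u_{n-1}-w\rangle=r_{n-1}\Delta_n+E_{n-1}.$$

Therefore, by (3.4),

$$G_n\ge\lambda_nE_n+\bigl[(\lambda_n+\mu)r_n-\mu r_{n-1}\bigr]\Delta_n\ge0.$$

Next, (3.5) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|(b_n-\mu)d_n-c_n\|^2&\le\bigl(|\rho_n|(1-\mu)\|d_n\|+\sqrt{\tau_nQ_n}\bigr)^2\\&\le(\rho_n^2+\tau_n)\bigl((1-\mu)^2\|d_n\|^2+Q_n\bigr).\end{aligned}$$

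Set $D_n=\|d_n\|^2+\mu\|d_n-m_n\|^2+Q_n$ and $\delta_1=\delta(1-\mu)^2$. From (3.4)–(3.6) we obtain

$$\bar V_n\le V_n-\delta_1D_n.\tag{3.7}$$

We now include the viscosity term. For $z\in H$ and $z'=\alpha_nf(x_n)+(1-\alpha_n)z$, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives

$$\|z'-w\|^2\le(1-\alpha_n)\|z-w\|^2+\alpha_na^2\|x_n-w\|^2+2\alpha_n\langle f(w)-w,z'-w\rangle.$$

The choices $z=\bar x_n$ and $z=\bar x_n-d_n$ give $z'=x_{n+1}$ and $z'=x_{n+1}-m_{n+1}$. Writing $z_n=x_n-\mu m_n$, we find

$$V_{n+1}\le(1-\alpha_n)\bar V_n+\alpha_na^2\|x_n-w\|^2+2\alpha_n\langle f(w)-w,z_{n+1}-w\rangle.\tag{3.8}$$

By convexity $\|z_n-w\|^2\le V_n$, and also $\|\mu m_n\|^2\le2D_n$. Hence

$$a^2\|x_n-w\|^2\le a\|z_n-w\|^2+\frac{a^2}{1-a}\|\mu m_n\|^2\le aV_n+\frac{2D_n}{1-a}.$$

Put $\sigma_n=(1-a)\alpha_n$ and $t_n=2\langle f(w)-w,z_{n+1}-w\rangle/(1-a)$. For large $n$, (3.7) and (3.8) now imply

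$$V_{n+1}\le(1-\sigma_n)V_n+\sigma_nt_n-\tfrac12\delta_1D_n.\tag{3.9}$$

With $B=\|f(w)-w\|/(1-a)$ we have $t_n\le\frac12V_{n+1}+2B^2$. So (3.9) gives $V_{n+1}\le\max\{V_n,4B^2\}$. Consequently $\{V_n\}$, $\{x_n\}$, $\{u_n\}$, and $\{t_n\}$ are bounded.

Finally, take a subsequence with $\liminf(V_{n_i+1}-V_{n_i})\ge0$. By (3.9), $D_{n_i}\to0$. Thus, by (D2) and (D3), $d_n/r_n\to0$ and $u_n-T_ju_n\to0$ for each $j$ along this subsequence. By Lemma 2.2, every weak cluster point of $\{u_{n_i}\}$ lies in $\Omega$. Moreover,

$$z_{n+1}-u_n=\alpha_n(f(x_n)-u_n)+(1-\alpha_n)\bigl((b_n-\mu)d_n-c_n\bigr)$$

tends to zero along the subsequence. Hence $\limsup t_{n_i}\le0$ by (3.1), and Lemma 2.3 gives $V_n\to0$. Therefore $x_n\to w$. Since $S_{r_n}$ is nonexpansive and each $T_j$ is continuous, also $u_n\to w$ and $y_n\to w$. □

**Theorem 3.2.** *Assume (D1)–(D3) and $\beta_n\to\beta$. Suppose that one of the following holds:*

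(i) *we are in the minimization case, $\liminf r_{n+1}/r_n\ge q$ for some $q\in[0,1]$, and $\limsup\theta_n<\Theta(\beta,q)$;*

(ii) $\limsup\theta_n<1+\beta$.

*Then $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ converge strongly to $w$.*

*Proof.* Under (ii), condition (3.2) holds with $\mu=0$. This also covers (i) when $q=0$ or $\beta=0$. Otherwise put $q_0=\min\{q,\beta\}$ and $\mu_0=(1-\beta)q_0/(1-q_0)\in(0,\beta]$. By Lemma 2.5, (3.2) holds for $\mu=\mu_0$, and hence for some $\mu\in(0,\mu_0)$. For this $\mu$ we have $(1-\beta+\mu)q_0>\mu$, which implies (3.3). □

## 4. Nonconvergence Theorems

We now show that neither bound in Theorem 3.2 can be increased. In this section

$$C=H,\qquad N=1,\qquad f=0,\qquad\beta_n=\beta,\qquad\gamma_n=\gamma,\tag{4.1}$$

with $\varepsilon,\beta,\gamma\in[0,1)$. We write

$$\theta=\frac{1-\gamma}{1-\varepsilon},\qquad\lambda=1-\beta,\qquad\tau=\lambda\theta.$$

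If $U:H\to H$ is nonexpansive, then $T=I-(I-U)/(1-\varepsilon)$ is an $\varepsilon$-strict pseudocontraction. For this $T$, scheme (1.4) reads

$$u_n=S_{r_n}x_n,\qquad x_{n+1}=\beta x_n+(\lambda-\alpha_n)\bigl(u_n-\theta(u_n-Uu_n)\bigr).\tag{4.2}$$

All the examples below satisfy (A1)–(A5). They also satisfy (B1), with $y_x=0$ and $D_x=\{z:\|z\|\le\|x\|\}$.

**Theorem 4.1.** *Let $q\in[0,1]$ and $\theta>\Theta(\beta,q)$. There is $\bar\alpha>0$ with the following property. For every sequence $\{\alpha_n\}\subset(0,\bar\alpha]$ there exist*

- *a separable Hilbert space $H$ and a point $x_1\in H$,*
- *a Lipschitz convex function $\varphi\ge0$ with $\varphi(0)=0$,*
- *an $\varepsilon$-strict pseudocontraction $T$ with $T0=0$,*
- *numbers $r_n$ with $0<\inf r_n\le\sup r_n<\infty$ and $r_{n+1}\ge qr_n$ for all $n$,*

*such that, with $F=0$ and (4.1), the sequence $\{x_n\}$ does not converge strongly to any point of $\Omega$.*

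*Proof.* If $\tau>1$, take $H=\mathbb R$, $\varphi=0$, $U=-I$, $r_n=1$, and $x_1=1$. Then $x_{n+1}=(1-2\tau+\alpha_n(2\theta-1))x_n$, which is unbounded when $\bar\alpha$ is small.

Assume from now on that $\tau\le1$. Then $q<\beta$. We construct an orbit that drifts along a curve. During long *windows*, $r_n$ falls geometrically while $\varphi$ rises along the curve at nearly the reciprocal rate, and the norm of the orbit grows. During the *pauses* between windows, $r_n$ is very small and the norm returns to its initial size.

*Step 1: constants.* By Lemma 2.5, we can choose $\bar q\in(q,\beta)$ with $\theta>\Theta(\beta,\bar q)$. Put

$$K=\frac{\bar q}{1-\bar q},\qquad\kappa=\frac\beta\lambda-K>0.$$

By (2.3), the numbers

$$\delta=\tfrac12\tau\bigl[\tau(1+\kappa)^2-(1+2\kappa)\bigr],\qquad s_*=\tau(1+\kappa)-1$$

are positive. For $s\in[0,s_*]$ define continuous functions $B$, $l$, $A$ by

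$$\begin{gathered}B(s)=\tau\Bigl(1+\frac{2s}\lambda\Bigr)-(1+s)^2,\qquad2\tau l(s)=\min\{B(s),3B(s)\}-2\tau Ks-\delta,\\ A(s)=-2\tau\bigl(l(s)+Ks\bigr).\end{gathered}$$

Thus

$$A+\min\{B,3B\}=\delta.\tag{4.3}$$

Since $1/\lambda-K=1+\kappa$, we have

$$B(s_*)-2\tau Ks_*=\tau+2\tau(1+\kappa)s_*-(1+s_*)^2=2\delta.$$

Hence $B(s_*)>0$ and $l_*:=l(s_*)=\delta/(2\tau)>0$. On the other hand, $B(0)=\tau-1\le0$, so $l(0)<0$. Let $L=\max|l|$.

*Step 2: a stationary model.* Let $\xi$ be a standard Gaussian variable. Let $H$ be the space of square integrable complex functions of $\xi$, with the real inner product $\langle x,y\rangle=\operatorname{Re}\mathbb E[\bar xy]$. Write $\chi(t)=e^{-t^2/2}$. For $0<\omega\le1$ put

$$e_n=e^{in\omega\xi},\qquad h=i\omega\xi+K\omega^2,\qquad h_n=he_n.$$

From $\mathbb E[e^{it\xi}]=\chi(t)$ and $\mathbb E[\xi e^{it\xi}]=it\chi(t)$ we get

$$\langle e_n,e_{n+j}\rangle=\chi(j\omega),\qquad\langle h_n,e_{n+j}\rangle=\omega^2(K+j)\chi(j\omega).\tag{4.4}$$

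For $s\in[0,s_*]$ define $\psi_s\in H$ by

$$\tau\psi_s=e^{\omega^2l(s)}e^{i\omega\xi}\Bigl(1+\frac s\lambda h\Bigr)-\frac{\beta s}\lambda h-(1-\tau),\tag{4.5}$$

and let

$$\Gamma_s(j)=\langle e_0,e_j\rangle-\langle\psi_se_0,\psi_se_j\rangle=\mathbb E\bigl[(1-|\psi_s|^2)\cos(j\omega\xi)\bigr].$$

Taylor's formula gives, uniformly in $s$, $\xi$, and $\omega$,

$$\tau\psi_s=\tau+i\omega\xi(1+s)+\omega^2\Bigl(l(s)+Ks-\Bigl(\frac12+\frac s\lambda\Bigr)\xi^2\Bigr)+O\bigl(\omega^3(1+|\xi|)^4\bigr).$$

Therefore

$$\tau^2(1-|\psi_s|^2)=\omega^2(A+B\xi^2)+O\bigl(\omega^3(1+|\xi|)^8\bigr).$$

Let $t=j\omega$. Using $\mathbb E[\xi^2\cos t\xi]=(1-t^2)\chi(t)$ and $1-\cos t\xi\le\min\{2,t^2\xi^2\}$, we obtain

$$\begin{aligned}\tau^2\Gamma_s(0)&=\omega^2(A+B)+O(\omega^3),\\ \tau^2\bigl(\Gamma_s(0)-\Gamma_s(j)\bigr)&=\omega^2\bigl[(A+B)(1-\chi(t))+Bt^2\chi(t)\bigr]+O\bigl(\omega^3\min\{1,t^2\}\bigr).\end{aligned}$$

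By (4.3), $A+B\ge\delta$. Since $0\le t^2\chi(t)\le2(1-\chi(t))$, (4.3) also shows that the bracket is at least

$$\delta(1-\chi(t))\ge\tfrac13\delta\min\{1,t^2\}.$$

We can therefore fix $\omega$ so small that $e^{-\omega^2L}\bar q>q$ and that, for some $\eta>0$,

$$\Gamma_s(0)\ge4\eta,\qquad\Gamma_s(0)-\Gamma_s(j)\ge4\eta\qquad(s\in[0,s_*],\ j\in\mathbb Z\setminus\{0\}).\tag{4.6}$$

The map $s\mapsto\psi_s$ is continuous into $H$, so the functions $1-\bar\psi_s\psi_{s'}$ form a compact set in $L^1$. The Riemann–Lebesgue lemma holds uniformly on such a set. Hence there is $J$ with

$$\bigl|\langle e_0,e_j\rangle-\langle\psi_se_0,\psi_{s'}e_j\rangle\bigr|\le\eta\qquad(|j|>J,\ s,s'\in[0,s_*]).\tag{4.7}$$

*Step 3: windows and pauses.* Let $\Lambda>1$ and an integer $R\ge1$ satisfy

$$e^{-\omega^2L}\bar q\ge\Lambda q,\qquad l(\underline s)<0,\qquad\text{where }\underline s=s_*\Lambda^{-R}.$$

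These conditions hold when $\Lambda-1$ and $\underline s$ are small. We fix $\Lambda$ and $R$ in Step 5.

Given $\Lambda$ and $R$, choose an integer $M>2R$ so large that, with $G=Ml_*/(2L)$,

$$\begin{gathered}(M-2R)l_*-(2R+1)L\ge\tfrac12Ml_*,\qquad G\ge K,\\ \Bigl(1+\frac jK\Bigr)\chi(j\omega)\le\bar q^{\,M}\quad\text{for all }j\ge G.\end{gathered}\tag{4.8}$$

The last requirement can be met because $G$ is proportional to $M$ and $\log\chi$ is quadratic.

We define $s_n$, $p_n$, and $a_n$ recursively, with $a_1=1$ and $a_{n+1}=e^{\omega^2l(s_n)}a_n$. A window is a block of indices $P,\dots,P+M$, and the first window has $P=1$. In a window, put

$$s_{P+i}=s_*\Lambda^{\min\{0,\,i-R,\,M-R-i\}},\qquad p_{P+i}=\bar q^{\,-i}\qquad(0\le i\le M).$$

In the following pause, put $s_n=\underline s$ and $p_n=\bar q^{\,-M}$. The next window starts at the first index $P'>P+M$ with $a_{P'}\le1$. This index exists because $l(\underline s)<0$.

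If $e^{-\omega^2L}\le a_P\le1$, then (4.8) gives $\log a_{P+M}\ge\frac12\omega^2Ml_*>0$. One step changes $\log a_n$ by at most $\omega^2L$. It follows that

$$e^{-\omega^2L}\le a_{P'}\le1,\qquad P'-(P+M)\ge G.$$

By induction, indices in different windows are at least $G$ apart, and $\{a_n\}$ lies between two positive constants. Put

$$r_n=\frac{a_ns_n}{\lambda p_n}.$$

This sequence also lies between two positive constants, and

$$\frac{r_{n+1}}{r_n}\ge e^{-\omega^2L}\Lambda^{-1}\bar q\ge q.$$

*Step 4: the function $\varphi$.* Let $\mathcal W$ be the union of the windows, and define

$$\varphi(u)=\max\Bigl\{0,\ \sup_{n\in\mathcal W}p_n\langle h_n,u\rangle\Bigr\}.$$

This function is convex and nonnegative, vanishes at $0$, and has Lipschitz constant at most $\bar q^{\,-M}\|h\|$. We claim that

$$p_n\langle h_n,e_k\rangle\le p_k\langle h_k,e_k\rangle\qquad(n,k\in\mathcal W).\tag{4.9}$$

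With $j=k-n$, formula (4.4) turns (4.9) into $(1+j/K)\chi(j\omega)\le p_k/p_n$. This is clear if $j\le-K$, so let $j>-K$. If $n$ and $k$ lie in the same window, Bernoulli's inequality for integer exponents gives

$$\frac{p_k}{p_n}=\Bigl(1+\frac1K\Bigr)^j\ge1+\frac jK,$$

and the claim follows. If they lie in different windows, then $j\ge G$ and $p_k/p_n\ge\bar q^{\,M}$, so (4.8) applies. This proves (4.9).

Put $u_n=a_ne_n$. For $n\in\mathcal W$, (4.9) and (4.4) give $\varphi(u_n)=p_n\langle h_n,u_n\rangle$. Hence $v_n=p_nh_n$ is a subgradient of $\varphi$ at $u_n$. For $n\notin\mathcal W$, take any $v_n\in\partial\varphi(u_n)$; it satisfies $\|v_n\|\le p_n\|h\|$. Define

$$d_n=r_nv_n,\qquad x_n=u_n+d_n.$$

Then $u_n=S_{r_n}x_n$ by (2.1). For every $n$,

$$\Bigl\|\frac{d_n}{a_n}-\frac{s_n}\lambda h_n\Bigr\|\le\frac{2\underline s\,\|h\|}\lambda,\qquad|s_{n+1}-s_n|\le s_*(\Lambda-1).\tag{4.10}$$

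*Step 5: the mapping $T$.* Let $\alpha_n\le\bar\alpha\le\lambda/2$, and define $\nu_n\in H$ by

$$x_{n+1}=\beta x_n+(\lambda-\alpha_n)\bigl(u_n-\theta(u_n-\nu_n)\bigr).\tag{4.11}$$

For $\alpha_n=0$ this would read $\tau\nu_n=x_{n+1}-\beta d_n-(1-\tau)u_n$. Comparing with (4.5) and using (4.10), we get

$$\Bigl\|\frac{\nu_n}{a_n}-\psi_{s_n}e_n\Bigr\|\le C_0\bigl(\Lambda-1+\underline s+\bar\alpha\bigr).\tag{4.12}$$

The constant $C_0$ does not depend on $n$, $\Lambda$, $R$, $M$, or $\{\alpha_n\}$. Indeed, $a_{n+1}/a_n\le e^{\omega^2L}$ and $\|d_n\|/a_n\le s_*\|h\|/\lambda$. Let

$$D_{nk}=\langle e_n,e_k\rangle-\Bigl\langle\frac{\nu_n}{a_n},\frac{\nu_k}{a_k}\Bigr\rangle.$$

For $|k-n|\le J$ we have $|s_k-s_n|\le Js_*(\Lambda-1)$. We now take $\Lambda$ close to $1$, then $R$ large, and $\bar\alpha$ small. By (4.12), (4.7), and the uniform continuity of $s\mapsto\psi_s$, this can be done so that

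$$|D_{nk}-\Gamma_{s_n}(k-n)|\le\eta\quad(|k-n|\le J),\qquad|D_{nk}|\le2\eta\quad(|k-n|>J).$$

These choices do not depend on $M$, which is then chosen as in Step 3.

By (4.6), $D_{nn}\ge3\eta$ and $D_{nk}\le D_{nn}$ for all $n,k$. By symmetry, $D_{nk}\le D_{kk}$ as well. Thus $\|\nu_n\|\le\|u_n\|$, and

$$\begin{aligned}\|u_n-u_k\|^2-\|\nu_n-\nu_k\|^2&=a_n^2D_{nn}+a_k^2D_{kk}-2a_na_kD_{nk}\\&\ge(a_n-a_k)^2\min\{D_{nn},D_{kk}\}\ge0.\end{aligned}$$

By Lemma 2.4, there is a nonexpansive $U:H\to H$ with $U0=0$ and $Uu_n=\nu_n$ for all $n$. Take $T=I-(I-U)/(1-\varepsilon)$. Then $0\in\Omega$, and (4.11) shows that $\{x_n\}$ and $\{u_n\}$ are the sequences generated by (4.2).

If $x_n\to p\in\Omega$, then $u_n=S_{r_n}x_n\to p$. This is impossible, because

$$\|u_{n+1}-u_n\|^2\ge2a_na_{n+1}(1-\chi(\omega))$$

is bounded away from zero. □

**Theorem 4.2.** *Let $\theta>1+\beta$. There exist $\bar\alpha>0$, a bilinear bifunction $F$ on $\mathbb R^2$ satisfying (A1)–(A5), and a linear $\varepsilon$-strict pseudocontraction $T$ with the following property. Under (4.1), with $\varphi=0$, $r_n=1$, $x_1\ne0$, and $\{\alpha_n\}\subset(0,\bar\alpha]$, the sequence $\{x_n\}$ is unbounded.*

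*Proof.* For $\tau>1$, take $F=0$ and $U=-I$ as in the preceding proof. Otherwise $1-\beta^2<\tau\le1$, and we can choose $c>0$ with $\beta^2>1-\tau+c^2/4$.

Identify $\mathbb R^2$ with $\mathbb C$ and put $F(x,y)=\langle icx,y\rangle$. Then $S_1x=x/(1+ic)$. Let $U$ be multiplication by the unimodular number $\nu$ that has the same argument as $1-\tau+i\beta c$. Then (4.2) becomes $x_{n+1}=(m+O(\alpha_n))x_n$, where

$$m=\frac{1-\tau+i\beta c+\tau\nu}{1+ic}.$$

By the choice of $c$,

$$|1-\tau+i\beta c|+\tau>\Bigl(1-\tau+\frac{c^2}2\Bigr)+\tau\ge|1+ic|.$$

Hence $|m|>1$, and the assertion follows for small $\bar\alpha$. □

## 5. Applications

We first return to the condition on $r_n$ used in [5].

**Theorem 5.1.** *In the minimization case, assume $\Omega\neq\emptyset$, (D1)–(D3), $\beta_n=\beta$, $\gamma_n=\gamma$, and $r_{n+1}-r_n\to0$. If*

$$(1-\beta)(1-\gamma)<1-\varepsilon,$$

*then $x_n\to w$. If in addition $1-\gamma>(1+\beta)(1-\varepsilon)$, the hypothesis $r_{n+1}-r_n\to0$ cannot be omitted.*

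*Proof.* The hypotheses give $r_{n+1}/r_n\to1$, so Theorem 3.2 applies with $q=1$. The last assertion is Theorem 4.1 with $q=0$. □

In particular, if $r_n$ varies slowly, one may take $\gamma_n=0$ and any $\beta\in(\varepsilon,1)$. The next theorem describes how much of this survives when $r_n$ may drop.

**Theorem 5.2.** *For $0\le q<1$, put*

$$\Theta^*(q)=\begin{cases}2,&q\le1/3,\\[1mm]\dfrac{(1+q)^2}{4q(1-q)},&q>1/3.\end{cases}$$

*Consider (1.4) in the minimization case with $\gamma_n=0$. If $(1-\varepsilon)\Theta^*(q)>1$, then some constant $\beta\in[0,1)$ gives $x_n\to w$ for all data satisfying $\Omega\ne\emptyset$, (D1)–(D3), and $r_{n+1}\ge qr_n$. If $(1-\varepsilon)\Theta^*(q)<1$, no constant $\beta\in[0,1)$ does.*

*Proof.* By Theorems 3.2 and 4.1, it suffices to show that $\sup_\beta\Theta(\beta,q)=\Theta^*(q)$. On $[0,q]$ the function $\Theta(\cdot,q)$ is increasing.

Use the notation of Lemma 2.5 for $\beta\ge q$. As $\beta$ increases through $[q,1)$, the number $y=1/(1+\kappa)$ decreases through $(0,1]$. Since $1/(1-\beta)=1/y+K$, formula (2.3) becomes

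$$\Theta(\beta,q)=(1+Ky)(2-y).$$

If $K\le1/2$, the supremum is $2$. If $K>1/2$, the maximum is attained at $y=1-1/(2K)$ and equals $(2K+1)^2/(4K)=\Theta^*(q)$. □

**Example 5.3.** The last proof shows that, for $1/3<q<1$, the function $\Theta(\cdot,q)$ is strictly decreasing near $\beta=1$. Take $\varepsilon=3/4$, $\gamma=0$, and $q=4/5$, so that $\theta=4$. Then

$$\Theta\Bigl(\frac45,\frac45\Bigr)=5,\qquad\Theta\Bigl(\frac{19}{20},\frac45\Bigr)=\frac{155}{64}<4.$$

With $\beta=4/5$, the scheme converges for all minimization data as in Theorem 5.2. With the more cautious value $\beta=19/20$, it can fail.

Finally, we state the result for the backward-forward method [19] in the consistent case. Recall that $A$ is $\sigma$-cocoercive if $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$ for all $x,y$.

**Theorem 5.4.** *Let $A:H\to H$ be $\sigma$-cocoercive with $\sigma>0$, and suppose that $\Omega=A^{-1}(0)\cap\operatorname{Argmin}\varphi\ne\emptyset$. Let $v,x_1\in H$, $\beta\in[0,1)$, $q\in[0,1]$, and $\alpha_n\in(0,1-\beta)$. Assume (D1), $\inf r_n>0$, and $r_{n+1}\ge qr_n$. Define*

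$$u_n=\operatorname{prox}_{r_n\varphi}x_n,\qquad x_{n+1}=\alpha_nv+\beta x_n+(1-\alpha_n-\beta)(u_n-tAu_n).$$

*If $0<t<2\sigma\Theta(\beta,q)$, then $x_n\to P_\Omega v$. For every $t>2\sigma\Theta(\beta,q)$, there are data of this kind for which this conclusion fails.*

*Proof.* The operator $A$ is $\sigma$-cocoercive exactly when $U=I-2\sigma A$ is nonexpansive. Put $\theta=t/(2\sigma)$, and choose $\varepsilon,\gamma\in[0,1)$ with $(1-\gamma)/(1-\varepsilon)=\theta$. With $T=I-(I-U)/(1-\varepsilon)$, we have $\gamma I+(1-\gamma)T=I-tA$. Now apply Theorems 3.2 and 4.1 with $F=0$ and $f$ constant. □

**Remark 5.5.** (1) Theorem 3.1 with $\mu=0$ contains [5, Theorem 3.1]. Indeed, there $\theta_n\le1$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, which imply (3.2). No condition on $\gamma_{n+1}-\gamma_n$, $r_{n+1}-r_n$, or $\zeta_j^{(n+1)}-\zeta_j^{(n)}$ is needed. The bound $1+\beta$ for this case is in substance due to [9, 10].

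(2) In the setting of Theorem 5.4, the composition rules of [9, 10] give $t<2\sigma(1+\beta)<4\sigma$. Theorem 5.4 gives a strictly larger range whenever $\beta>0$ and $q>0$. For $q>1/3$ and suitable $\beta$, this range includes steps larger than $4\sigma$.

(3) The bound $\Theta$ is exact over the class of all Hilbert spaces. When $\tau\le1$, the example in Theorem 4.1 is infinite-dimensional, and we have not determined the bound in a fixed finite dimension. We have also not decided the boundary case $\theta=\Theta(\beta,q)$. For nonconvergent sequences $\{\beta_n\}$, Theorem 3.1 gives only a sufficient condition.
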